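\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}_{N,M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}_{N,M}}
\newcommand{\hg}{\widehat{g}_{N,M}}
\newcommand{\Dlo}{\underline{D}}
\newcommand{\Dhi}{\overline{D}}
\newcommand{\Nb}{\mathcal{N}_{[]}}
\DeclareMathOperator{\clip}{clip}

\title{A short proof of uniform concentration\\ for the empirical Schr\"odinger bridge risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

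\begin{document}
\maketitle

\begin{abstract}
Belomestny, Naumov, Puchkin and Suchkov estimate a Schr\"odinger potential from two
independent samples by minimizing the empirical residual of a fixed-point equation. Their
main theorem says that this empirical risk concentrates uniformly over the hypothesis class.
We give a short, self-contained proof. The error produced by either sample inside the
fixed-point operator is evaluated only at points of the other sample, so it never has to be
bounded uniformly in space. The theorem then follows from Fubini's theorem and one elementary
maximal inequality. The proof uses fewer assumptions, has explicit constants and removes a
factor $\sqrt{\log\log N}$. For the Gaussian kernel, it also gives their risk bound without
its logarithmic factors.
\end{abstract}

\section{Introduction}

Consider a Markov process on $\R^d$ with transition density $q_T$ over the time interval
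$[0,T]$, and two probability densities $\rho_0$ and $\rho_T$. The Schr\"odinger bridge problem
asks for the law on paths that has these endpoint marginals and the least relative entropy
with respect to the given process; see \citet{Leonard}. The endpoints of the solution have
joint density $\nu_0(x)q_T(x,y)\nu_T(y)$, where the potentials satisfy
\begin{equation}\label{eq:system}
\rho_0(x)=\nu_0(x)\int q_T(x,z)\nu_T(z)\,dz,
\qquad
\rho_T(y)=\nu_T(y)\int q_T(x,y)\nu_0(x)\,dx .
\end{equation}
\citet{BNPS} reduce this system to one equation $g=\Cop[g]$ for $g=\rho_T/\nu_T$. Given
samples $X_1,\dots,X_N$ from $\rho_0$ and $Y_1,\dots,Y_M$ from $\rho_T$, they estimate $g$ by
empirical risk minimization (ERM) over a class $\G$. Their main result, Theorem~3.1 of that
paper, bounds the expected uniform deviation of the empirical risk by an entropy integral of
$\G$ times $\sqrt{\log\log N/N}+M^{-1/2}$.

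The empirical risk consists of three nested averages: over the $Y$-sample, over the
$X$-sample, and over the $Y$-sample again. The original proof bounds the errors of the two
inner averages uniformly in $g$ \emph{and} in a spatial variable. To do so it covers the
support of $\rho_0$ and a large ball in $\R^d$, and it uses the regularity of $q_T$ to
estimate bracketing numbers of classes indexed by both variables. It then applies a
bracketing maximal inequality with an unbounded envelope, treats the exterior of the ball
separately, and chooses the radius as a function of $N$.

We show that uniformity in space is unnecessary. The error of the innermost average depends
on the $Y$-sample and is needed only at the points $X_i$. Once it has been split off, the
error of the middle average depends on the $X$-sample and is needed only at the points $Y_j$.
In both cases a random function is evaluated at a point independent of it, so it suffices to
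bound its expectation at each fixed point. Only suprema over $g$ remain, and plain chaining in
$\G$ handles all of them.

\paragraph{Contributions}
\begin{itemize}[noitemsep]
\item We prove the concentration theorem with the rate $N^{-1/2}+M^{-1/2}$ and explicit
constants (Theorem~\ref{thm:main}). The proof has no spatial covering, no truncation and no
entropy estimate for an auxiliary class. From empirical process theory it quotes only
symmetrization and the bound for the maximum of finitely many Rademacher sums. It uses neither
the Lipschitz continuity of $q_T$ nor a lower bound on $\rho_0$.
\item For the Gaussian kernel we deduce that ERM over one fixed class has expected risk
$O(N^{-1/2}+M^{-1/2})$ (Theorem~\ref{thm:gauss}). This removes the factor
$\log^{d/2}\max(M,N)$ from Theorem~3.2 of \citet{BNPS}. The exponential series replaces their
Bargmann transform and Hermite coefficient estimates.
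\end{itemize}

\subsection{Related work}

The closest work is \citet{BNPS}, which contains the only earlier proof of the theorem that
we know. We take from it the estimator, the assumptions, the splitting of the error into three
terms, the idea of using Lipschitz dependence on $g$, and the observation that the fixed point
is a Gaussian convolution when the kernel is Gaussian. None of its results is assumed below.

\paragraph{Nested averages}
\citet{ErmolievNorkin} study empirical versions of compound expectations through Rademacher
averages. Freezing the outer variable in order to bound the error of an inner average is a
standard device in that field. See, for example, \citet{HuChenHe}, who treat two levels of
nesting with bounded integrands and a finite-dimensional parameter. In entropic optimal
transport, \citet{RigolletStromme} avoid uniform bounds by measuring errors at the sample
points. Our proof applies this device to the present risk.

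\paragraph{Maximal inequalities}
Lemma~\ref{lem:max} is classical. It is the chaining bound of \citet{Dudley} for processes
with a square-integrable Lipschitz constant, as in \citet{JainMarcus}, and we include its
proof. It replaces the deeper inequality for $L^2$ brackets
\citep[Theorem~3.5.13]{GineNickl} used in the original argument.

\paragraph{Estimation of Schr\"odinger potentials}
\citet{Pooladian} analyze a plug-in bridge built from Sinkhorn potentials, and
\citet{Belomestny} obtains sup-norm rates for empirical Sinkhorn potentials on compact spaces.
\citet{Patarusau} study a likelihood-based neural estimator in a low-dimensional data model.
These works concern other estimators and other losses.

\paragraph{Notations}
We identify a density with its measure and write $Pf=\int f\,dP$. The symbol $\|\cdot\|_\infty$
denotes the supremum norm on $\R^d$. The number $\Nb(\G,\|\cdot\|_\infty,\varepsilon)$ is the
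least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|_\infty\le\varepsilon$ that cover
$\G$. We put $\clip(t,a,b)=\min\{b,\max\{t,a\}\}$ and write $S$ for the support of $\rho_0$.

\section{The empirical risk minimization estimator}

For a positive function $g$, let
\[
D_g(x)=\int\frac{q_T(x,z)}{g(z)}\,\rho_T(z)\,dz,
\qquad
\Cop[g](y)=\int\frac{q_T(x,y)}{D_g(x)}\,\rho_0(x)\,dx .
\]
If $g=\Cop[g]$, then $\nu_0=\rho_0/D_g$ and $\nu_T=\rho_T/g$ solve \eqref{eq:system}.

The observations $X_1,\dots,X_N\sim\rho_0$ and $Y_1,\dots,Y_M\sim\rho_T$ are independent.
Denote their empirical measures by $\widehat\rho_0$ and $\widehat\rho_T$. Fix any two numbers
$\Dlo,\Dhi$ such that
\begin{equation}\label{eq:levels}
0<\Dlo\le D_g(x)\le\Dhi,\qquad x\in S,\ g\in\G .
\end{equation}
Under the assumptions of the next section such numbers exist; an explicit pair is given in
\eqref{eq:explicit}. The empirical counterparts of $D_g$ and $\Cop$ are
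\[
\widehat D_g(x)=\frac1M\sum_{k=1}^M\frac{q_T(x,Y_k)}{g(Y_k)},
\qquad
\hC[g](y)=\frac1N\sum_{i=1}^N\frac{q_T(X_i,y)}{\clip(\widehat D_g(X_i),\Dlo,\Dhi)} .
\]
For a loss $\ell$, the population and empirical risks are
\[
\Risk(g)=\int\ell\bigl(g(y),\Cop[g](y)\bigr)\rho_T(y)\,dy,
\qquad
\hR(g)=\frac1M\sum_{j=1}^M\ell\bigl(g(Y_j),\hC[g](Y_j)\bigr).
\]
The estimator $\hg$ is any measurable minimizer of $\hR$ over $\G$.

\section{Main results}

We work under the assumptions of \citet{BNPS}. All constants in them are positive and finite,
and all functions are measurable.
\begin{itemize}[noitemsep,leftmargin=3em]
\item[(Q)] The kernel is Lipschitz, and
$c_-e^{-a_-\|x-y\|^2}\le q_T(x,y)\le c_+e^{-a_+\|x-y\|^2}$ for all $x,y$.
\item[(R0)] For some point $x_0$ we have $B(x_0,r_0)\subseteq S\subseteq B(x_0,R_0)$, and
$\rho_0\ge\rho_{0,-}$ on $B(x_0,r_0)$.
\item[(RT)] For all $y$, $c_T^-e^{-b_T^-\|y\|^2}\le\rho_T(y)\le c_T^+e^{-b_T^+\|y\|^2}$.
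\item[(L)] For every $K>0$, the loss $\ell:(0,\infty)^2\to\R$ is bounded on $(0,K)^2$ and
satisfies there $|\ell(u,v)-\ell(u',v')|\le L_\ell(K)\,(|u-u'|+|v-v'|)$.
\item[(G)] For all $g\in\G$ and all $y$, $c_\G e^{-a_\G\|y\|^2}\le g(y)\le c_\G^+$.
\end{itemize}
Put $\gamma=c_\G^+$ and $R=\|x_0\|+R_0$. The bound involves the quantities
\[
W(y)=c_\G^{-2}e^{2a_\G\|y\|^2},
\qquad
\Lambda=\frac{c_+^2}{\Dlo^2}\,\|W\|_{L^2(\rho_T)},
\qquad
J(\G)=\int_0^{\gamma}\sqrt{\log\bigl(2\Nb(\G,\|\cdot\|_\infty,\varepsilon)\bigr)}\,d\varepsilon .
\]
If $b_T^+>4a_\G$, then $\Lambda$ is finite, because (RT) gives
$\|W\|_{L^2(\rho_T)}^2\le c_\G^{-4}c_T^+\bigl(\pi/(b_T^+-4a_\G)\bigr)^{d/2}$.

\begin{theorem}\label{thm:main}
Let \emph{(Q)}, \emph{(R0)}, \emph{(RT)}, \emph{(L)} and \emph{(G)} hold with
$b_T^+>4a_\G$. Put $K=\gamma+c_+/\Dlo$ and $L=L_\ell(K)$. For all $N,M\ge1$,
\begin{equation}\label{eq:oracle}
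\E\,\Risk(\hg)\le\inf_{g\in\G}\Risk(g)+2\,\E\sup_{g\in\G}\bigl|\hR(g)-\Risk(g)\bigr|
\end{equation}
and
\begin{equation}\label{eq:main}
\E\sup_{g\in\G}\bigl|\hR(g)-\Risk(g)\bigr|
\le24\,L\Lambda\,J(\G)\Bigl(\frac1{\sqrt N}+\frac3{\sqrt M}\Bigr).
\end{equation}
\end{theorem}

The proof rests on one notion. We say that a family of functions $(f_g)_{g\in\G}$ is
\emph{controlled by} a function $H$ if, pointwise and for all $g,h\in\G$,
\[
|f_g|\le\gamma H,\qquad |f_g-f_h|\le H\,\|g-h\|_\infty .
\]
For such a family and an i.i.d.\ sample of size $n$ from $P$ with empirical measure $P_n$,
Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:max}
\E\sup_{g\in\G}|(P_n-P)f_g|\le24\,\|H\|_{L^2(P)}\,J(\G)/\sqrt n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\sup_g|\hR(g)-\Risk(g)|$. For every $g\in\G$,
\[
\Risk(\hg)\le\hR(\hg)+\Delta\le\hR(g)+\Delta\le\Risk(g)+2\Delta,
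\]
which proves \eqref{eq:oracle}. For \eqref{eq:main} we may assume $J=J(\G)<\infty$. Then $\G$
is separable. Every supremum below is taken of a continuous function of $g$, so it can be
restricted to a countable set and is jointly measurable in its remaining arguments.

\medskip\noindent\textbf{Step 1: a deterministic bound.}
The functions $g$, $\Cop[g]$ and $\hC[g]$ take values in $(0,K)$. Extend $\ell$ to $[0,K]^2$ by
continuity, and define
\begin{equation}\label{eq:families}
\psi_{g,x}=\frac{q_T(x,\cdot)}{g},\qquad
\phi_{g,y}=\frac{q_T(\cdot,y)}{D_g},\qquad
r_g=\ell(g,\Cop[g])-\ell(0,0).
\end{equation}
The errors of the three averages are
\[
U(x)=\sup_g|(\widehat\rho_T-\rho_T)\psi_{g,x}|,\quad
V(y)=\sup_g|(\widehat\rho_0-\rho_0)\phi_{g,y}|,\quad
Z=\sup_g|(\widehat\rho_T-\rho_T)r_g| .
\]
By definition, $|\widehat D_g(X_i)-D_g(X_i)|\le U(X_i)$. By \eqref{eq:levels}, clipping
$\widehat D_g(X_i)$ does not increase this distance. Since $q_T\le c_+$ and $t\mapsto1/t$ is
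$\Dlo^{-2}$-Lipschitz on $[\Dlo,\Dhi]$, we get
\[
\bigl|\hC[g](y)-\Cop[g](y)\bigr|
\le\bigl|\hC[g](y)-\widehat\rho_0\phi_{g,y}\bigr|+V(y)
\le\frac{c_+}{\Dlo^2}\cdot\frac1N\sum_{i=1}^NU(X_i)+V(y).
\]
Replacing $\hC[g]$ by $\Cop[g]$ in $\hR(g)-\Risk(g)$ turns this difference into
$(\widehat\rho_T-\rho_T)r_g$. Hence, by (L),
\begin{equation}\label{eq:pathwise}
\Delta\le\frac{Lc_+}{\Dlo^2}\cdot\frac1N\sum_{i=1}^NU(X_i)+\frac LM\sum_{j=1}^MV(Y_j)+Z .
\end{equation}

\noindent\textbf{Step 2: deterministic evaluation points.}
Fix $x$ and $y$. By Lemma~\ref{lem:control}, the three families in \eqref{eq:families} are
controlled by $c_+W$, $\Lambda$ and $2L\Lambda$, respectively. So \eqref{eq:max} gives
\begin{equation}\label{eq:three}
\E\,U(x)\le\frac{24\,c_+\|W\|_{L^2(\rho_T)}J}{\sqrt M},\qquad
\E\,V(y)\le\frac{24\,\Lambda J}{\sqrt N},\qquad
\E\,Z\le\frac{48\,L\Lambda J}{\sqrt M}.
\end{equation}

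\noindent\textbf{Step 3: independence.}
The function $U$ depends only on the $Y$-sample, so it is independent of $X_i$. The function
$V$ depends only on the $X$-sample, so it is independent of $Y_j$. By Fubini's theorem,
\[
\E\,U(X_i)=\int\E\,U(x)\,\rho_0(x)\,dx,\qquad
\E\,V(Y_j)=\int\E\,V(y)\,\rho_T(y)\,dy .
\]
Taking expectations in \eqref{eq:pathwise} and inserting \eqref{eq:three} yields
\eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with the original statement]
The bound printed in \citet[Theorem~3.1]{BNPS} is
\[
C_1\Bigl(\sqrt{\frac{\log\log N}{N}}+\frac1{\sqrt M}\Bigr)
\int_0^{C_2}\sqrt{\log\Nb(\G,\|\cdot\|_\infty,\varepsilon/C_3)}\,d\varepsilon .
\]
It is defined for $N\ge3$, and then $N^{-1/2}\le4\sqrt{\log\log N/N}$. Thus \eqref{eq:main}
implies it with $C_1=96L\Lambda$, $C_2=\gamma$ and $C_3=1$, provided $\log\Nb$ is read as
$\log(2\Nb)$.

The factor $2$ is present in the original proof, and the statement is false without it.
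Indeed, take $\G=\{1\}$ and $\ell(u,v)=|u-v|$, so that the printed integral is zero. For any
$\eta\in(0,1)$ we have $1-\eta<\hR(1)<1$ whenever all $\|Y_j\|$ are large enough, and this
event has positive probability. So $\hR(1)$ is not almost surely constant, and $\E\Delta>0$.
If $\G$ has diameter $\delta>0$, then $\Nb\ge2$ for $\varepsilon<\delta$, so that
$J(\G)\le(1+\gamma/\delta)\int_0^\gamma\sqrt{\log\Nb}\,d\varepsilon$. In this case the printed
form follows as well, with $C_1$ multiplied by $1+\gamma/\delta$.

The original statement takes $K=\gamma(1+c_+/\Dlo)$. Our $K$ is no larger when $\gamma\ge1$,
and it bounds both arguments of the loss also when $\gamma<1$. Since (L) is assumed for every
$K$, this choice affects only the constant.
\end{remark}

\subsection{Approximation error}

Now let $q_T(x,y)=c_+e^{-\|x-y\|^2/(2T)}$ with $c_+=(2\pi T)^{-d/2}$. Up to a constant factor,
every function $\Cop[g]$ is a mixture of the kernels $q_T(x,\cdot)$ with $\|x\|\le R$. We
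therefore take
\begin{equation}\label{eq:mixtures}
\G_R=\Bigl\{g_\mu=\int q_T(x,\cdot)\,\mu(dx):\
\mu\text{ is a probability measure on }\{\|x\|\le R\}\Bigr\}.
\end{equation}
This class depends only on $d$, $T$ and $R$, and it turns out to have no approximation error.
As in \citet{BNPS}, the loss is taken to be nonnegative with $\ell(u,u)=0$, so that a fixed
point of $\Cop$ has zero risk.

\begin{theorem}\label{thm:gauss}
Let the kernel be Gaussian, and let \emph{(R0)}, \emph{(RT)} and \emph{(L)} hold with
$b_T^+>4/T$. Then $\G_R$ satisfies \emph{(G)}. The estimator over $\G_R$ with the levels
\eqref{eq:explicit} obeys
\[
\E\,\Risk(\hg)\le C\,\bigl(N^{-1/2}+M^{-1/2}\bigr),\qquad N,M\ge1,
\]
where $C$ depends only on $d$, $T$, $R$ and the constants in \emph{(RT)} and \emph{(L)}.
\end{theorem}

\begin{proof}
For $\|x\|\le R$ we have $\|x-y\|^2\le2R^2+2\|y\|^2$. Therefore
\begin{equation}\label{eq:mixbounds}
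c_+e^{-R^2/T}e^{-\|y\|^2/T}\le g_\mu(y)\le c_+ .
\end{equation}
This is (G) with $a_\G=1/T$, so Theorem~\ref{thm:main} applies. By Lemma~\ref{lem:entropy},
$\G_R$ is compact and $J(\G_R)<\infty$. It remains to find a fixed point of $\Cop$ in $\G_R$.
We follow the argument of \citet{Menon} for matrix scaling.

Put $\lambda(g)=\int D_g(x)^{-1}\rho_0(x)\,dx\ge1/\Dhi$. The map $g\mapsto\Cop[g]/\lambda(g)$
sends the convex set $\G_R$ into itself, and it is continuous by \eqref{eq:table}. By
Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach
space has a fixed point. So $\Cop[g^\star]=\lambda(g^\star)g^\star$ for some $g^\star\in\G_R$.
Dividing by $g^\star$ and integrating against $\rho_T$ gives, by Fubini's theorem,
\[
\lambda(g^\star)=\int\frac{\Cop[g^\star](y)}{g^\star(y)}\,\rho_T(y)\,dy
=\int\frac{D_{g^\star}(x)}{D_{g^\star}(x)}\,\rho_0(x)\,dx=1 .
\]
Thus $\Risk(g^\star)=0$, and \eqref{eq:oracle} and \eqref{eq:main} give the claim with
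$C=72L\Lambda J(\G_R)$.
\end{proof}

Remark~\ref{rem:hermite} shows that a class of clipped finite Hermite expansions attains the
same rate.

\begin{remark}
Theorem~3.2 of \citet{BNPS} describes its constant as independent of $M$ and $d$, which we
take to mean $M$ and $N$. The literal wording is also covered, because potentials are defined
only up to scale. For $0<\kappa\le1$, the class $\kappa\G_R$ satisfies (G) and contains the
fixed point $\kappa g^\star$. Passing to it leaves $\Lambda$ unchanged and multiplies $K$ and
$J$ by $\kappa$. Hence $C$ can be replaced by $\kappa C$, and so made at most $1$. This is a
change of normalization rather than a gain in accuracy.
\end{remark}

\section{Conclusion}

Uniform concentration of the empirical Schr\"odinger risk follows from the pathwise inequality
\eqref{eq:pathwise}, the independence of the two samples and chaining in $\G$. Besides (L) and
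(G), the proof uses only $0<q_T\le c_+$, the bounds \eqref{eq:levels} and $W\in L^2(\rho_T)$.
The longer original argument also estimates $\hC[g](y)-\Cop[g](y)$ uniformly in $y$. That
estimate is not part of the theorem, and our proof does not give it.

\appendix

\section{Properties of the fixed-point operator}

We keep the assumptions of Theorem~\ref{thm:main}. For $x\in S$ we have $\|x\|\le R$, and so
$c_-e^{-2a_-R^2}e^{-2a_-\|z\|^2}\le q_T(x,z)\le c_+$. Inserting these bounds, (RT) and (G) into
the definition of $D_g$ shows that \eqref{eq:levels} holds with
\begin{equation}\label{eq:explicit}
\Dlo=\frac{c_-c_T^-e^{-2a_-R^2}}{\gamma}\Bigl(\frac{\pi}{2a_-+b_T^-}\Bigr)^{d/2},
\qquad
\Dhi=\frac{c_+c_T^+}{c_\G}\Bigl(\frac{\pi}{b_T^+-a_\G}\Bigr)^{d/2}.
\end{equation}
The next lemma holds for any pair satisfying \eqref{eq:levels}.

\begin{lemma}\label{lem:control}
For all $x,y\in\R^d$, the family $(\psi_{g,x})_g$ is controlled by $c_+W$, the family
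$(\phi_{g,y})_g$ is controlled by $\Lambda$ on $S$, and the family $(r_g)_g$ is controlled by
$2L\Lambda$.
\end{lemma}

\begin{proof}
Suppose that $(f_g)$ is controlled by $H$. Multiplying by a fixed function with values in
$[0,c_+]$ gives a family controlled by $c_+H$. Integrating against a probability measure $P$
gives one controlled by $PH\le\|H\|_{L^2(P)}$. If $f_g\ge m$ for all $g$ and some positive
function $m$, then $(1/f_g)$ is controlled by $H/m^2$, because $1/u=u/u^2$ and
$|1/u-1/v|=|u-v|/(uv)$. Apply these rules in turn, using $W^{-1/2}\le g\le\gamma$ and
$D_g\ge\Dlo$ on $S$. With $w=\|W\|_{L^2(\rho_T)}$ we obtain
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccccc}
\text{family} & g & 1/g & \psi_{g,x} & D_g & 1/D_g & \phi_{g,y} & \Cop[g]\\ \hline
\text{controlled by} & 1 & W & c_+W & c_+w & c_+w/\Dlo^2 & \Lambda & \Lambda
\end{array}
\end{equation}
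By (L) and the first and last columns, $(r_g)$ is controlled by $L(1+\Lambda)$. Finally
$\Lambda\ge1$, since $\Dlo^2\le D_g^2\le c_+^2\,\rho_T(g^{-2})\le c_+^2w$ on $S$.
\end{proof}

\section{Uniform concentration for controlled families}

\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $P$ and empirical measure $P_n$. If
$J(\G)<\infty$ and $(f_g)_{g\in\G}$ is controlled by $H\in L^2(P)$, then \eqref{eq:max} holds.
\end{lemma}

\begin{proof}
We use two textbook facts \citep[Sections~3.1 and~2.3]{GineNickl}. Let $\sigma_i$ be
independent uniform signs, independent of the sample. For a finite set $\Phi\subset L^1(P)$ and
a finite set $A\subset\R^n$,
\[
\E\max_{f\in\Phi}|(P_n-P)f|\le\frac2n\,\E\max_{f\in\Phi}\Bigl|\sum_i\sigma_if(\xi_i)\Bigr|,
\qquad
\E\max_{a\in A}\Bigl|\sum_i\sigma_ia_i\Bigr|\le\sqrt{2\log(2|A|)}\,\max_{a\in A}\|a\| .
\]
Suppose that $|f|\le tH$ for all $f\in\Phi$. Apply the second fact conditionally on the sample,
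and use $\E(\sum_iH(\xi_i)^2)^{1/2}\le\sqrt n\,\|H\|_{L^2(P)}$. This gives
\begin{equation}\label{eq:finite}
\E\max_{f\in\Phi}|(P_n-P)f|\le2t\,\|H\|_{L^2(P)}\sqrt{2\log(2|\Phi|)/n}.
\end{equation}

For $k\ge0$ let $\varepsilon_k=2^{-k}\gamma$ and $m_k=\Nb(\G,\|\cdot\|_\infty,\varepsilon_k)$.
Choosing one element of $\G$ in each bracket of a minimal cover gives a map $\pi_k:\G\to\G$
with at most $m_k$ values and $\|g-\pi_kg\|_\infty\le\varepsilon_k$. Then
\[
f_g=f_{\pi_0g}+\sum_{k\ge1}\bigl(f_{\pi_kg}-f_{\pi_{k-1}g}\bigr),
\]
both pointwise and in $L^1(P)$, since $|f_g-f_{\pi_kg}|\le\varepsilon_kH$. The term with index
$k\ge0$ is bounded in absolute value by $3\varepsilon_kH$, and it ranges over at most $m_k^2$
functions as $g$ varies. Summing \eqref{eq:finite} over $k$ gives
\[
\E\sup_{g\in\G}|(P_n-P)f_g|
\le\frac{12\,\|H\|_{L^2(P)}}{\sqrt n}\sum_{k\ge0}\varepsilon_k\sqrt{\log(2m_k)} .
\]
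The last sum is at most $2J(\G)$, because $\Nb(\G,\|\cdot\|_\infty,\varepsilon)\ge m_k$ on the
interval $(\varepsilon_{k+1},\varepsilon_k]$, whose length is $\varepsilon_k/2$.
\end{proof}

\section{Approximation of Gaussian mixtures}

This appendix is needed only for Theorem~\ref{thm:gauss}. Polylogarithmic entropy bounds for
Gaussian mixtures are due to \citet{GhosalVaart}. We derive the bound we need from the standard
expansion of the Gaussian kernel; see \citet{Steinwart}.

\begin{lemma}\label{lem:entropy}
The class \eqref{eq:mixtures} is compact for $\|\cdot\|_\infty$, and $J(\G_R)<\infty$.
\end{lemma}

\begin{proof}
For a multi-index $\alpha$ let
$e_\alpha(x)=e^{-\|x\|^2/(2T)}x^\alpha/\sqrt{T^{|\alpha|}\alpha!}$. The exponential series gives
\[
q_T(x,y)=c_+\sum_\alpha e_\alpha(x)e_\alpha(y),
\qquad
\sum_\alpha s^{|\alpha|}e_\alpha(x)^2=e^{(s-1)\|x\|^2/T}\quad(s>0).
\]
In particular $|e_\alpha|\le1$. Apply the Cauchy--Schwarz inequality, using $s=4$ at $x$ and
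$s=1$ at $y$. For $\|x\|\le R$ and all $y$ this yields
\begin{equation}\label{eq:tail}
\sum_{|\alpha|\ge n}|e_\alpha(x)e_\alpha(y)|\le2^{-n}e^{3R^2/(2T)} .
\end{equation}
So $g_{\mu,n}=c_+\sum_{|\alpha|<n}(\mu e_\alpha)\,e_\alpha$ satisfies
$\|g_\mu-g_{\mu,n}\|_\infty\le c_+2^{-n}e^{3R^2/(2T)}$ for every $\mu$. It follows that
$\mu\mapsto g_\mu$ is continuous from the weak topology to $\|\cdot\|_\infty$. The probability
measures on a closed ball form a weakly compact set, so $\G_R$ is compact.

For $n\ge1$, the sum $g_{\mu,n}$ has at most $n^d$ coefficients $\mu e_\alpha\in[-1,1]$.
Rounding them to multiples of $2^{-n}n^{-d}$ changes it by at most $c_+2^{-n}$. Hence $\G_R$ is
covered by at most $(1+2^{n+1}n^d)^{n^d}$ balls of radius $\beta2^{-n}$, where
$\beta=c_+(1+e^{3R^2/(2T)})$. A ball of radius $r$ is a bracket of size $2r$. Therefore
$\log(2\Nb(\G_R,\|\cdot\|_\infty,\varepsilon))\le C_d\,n^{d+1}$ for
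$\varepsilon\ge2\beta2^{-n}$, with $C_d$ depending only on $d$. Since $\gamma=c_+\le\beta$,
\[
J(\G_R)\le2\beta\sqrt{C_d}\,\sum_{n\ge1}2^{-n}n^{(d+1)/2}<\infty .\qedhere
\]
\end{proof}

\begin{remark}[Hermite classes]\label{rem:hermite}
For $m\ge1$, the functions $e_\alpha$ with $|\alpha|<m$ span the same space as the scaled
Hermite functions of degree less than $m$ used by \citet{BNPS}. Let $\G_{R,m}$ consist of the
functions $g_{\mu,m}$ clipped pointwise to the bounds in \eqref{eq:mixbounds}, as in their
construction. This class satisfies (G) with the same constants as $\G_R$. Clipping is
$1$-Lipschitz and \eqref{eq:tail} bounds every partial tail, so the bound on $J$ above holds
for $\G_{R,m}$, uniformly in $m$. The class contains a function within $\beta2^{-m}$ of
$g^\star$. By Lemma~\ref{lem:control}, applied to $\G_R\cup\G_{R,m}$, the risk of this function
is at most $2L\Lambda\beta2^{-m}$. Hence Theorem~\ref{thm:gauss} holds for $\G_{R,m}$ whenever
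$m\ge\frac12\log_2\min(N,M)$.
\end{remark}

\end{document}
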